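# Work–Cache Trade-offs for Min-Plus Algorithms on the 1D and GAP Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1D and GAP recurrences are usually analysed under the assumption that their weights cost no memory access. An algorithm can therefore avoid cache misses by recomputing distances instead of storing them. We determine how much work this takes for *min-plus programs*, that is, data-independent sequences of min and + operations. Let $M$ be the cache size and $B$ the line size, and fix $0<\varepsilon<1$.

For GAP with $M\le n^{2-\varepsilon}$, every such program with work at most $n^{(\varepsilon^2/100)\log n}$ incurs $\Omega(n^3/(BM)+(n^2/B)\log n)$ misses. On a tall cache this matches the cubic-work algorithm of Blelloch and Gu, including its logarithmic term. The work threshold is tight up to the constant in the exponent.

The 1D problem has a gradual trade-off. On a tall cache with $\log^2 n\le M\le n^{1-\varepsilon}$, and for $2400\le r\le n^{\varepsilon/2}$, the least work that achieves $n^2/(rBM)$ misses is $n^{\Theta(\log r+\log\log n)}$.

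## I. Introduction

A dynamic programming (DP) recurrence specifies a table, but an algorithm need not perform the updates that the recurrence lists. It may regroup them by the distributive law, skip table entries, or compute an entry many times.

The literature on recurrences with more than $O(1)$ dependency uses this freedom unevenly. Galil and Park [2] regroup the computation by the closure method in order to reduce parallel time. Chowdhury and Ramachandran [3] keep the original updates and reorder them in order to reduce cache misses. Tang [1] combines the two approaches, and compares the resulting algorithms with the cache bounds $O(n^2/(BM))$ for 1D and $O(n^3/(B\sqrt M))$ for GAP. The best known bound for GAP is due to Blelloch and Gu [4]:
$$O\!\left(\frac{n^3}{BM}+\frac{n^2}{B}\log\min\Big\{\frac n{\sqrt M},\sqrt M\Big\}\right).\tag{1}$$

The known lower bounds, $\Omega(n^2/(BM))$ for 1D and $\Omega(n^3/(BM))$ for GAP [4], count the cost of performing the original updates. They do not cover the closure method. Even for the original updates, they leave the second term of (1) unmatched.

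**Problems:** We ask *how much extra work it takes to save cache misses* when arbitrary regrouping and recomputation are allowed. As in [1], the weights $w,w',s$ are available without memory access.

- **P1 (1D).** With $D[0]=0$, compute $D[n]$, where $D[j]=\min_{0\le i<j}\{D[i]+w(i,j)\}$.
- **P2 (GAP).** With $D[0,0]=0$, compute $D[n,n]$, where
$$D[i,j]=\min\Big\{D[i-1,j-1]+s_{ij},\ \min_{q<j}\{D[i,q]+w(q,j)\},\ \min_{p<i}\{D[p,j]+w'(p,i)\}\Big\}.$$

Only the last entry is required, so neither the input nor the output forces more than one miss.

**Our Results (Fig. 1):** All results concern min-plus programs. The upper bounds assume a tall cache.

1. *The 1D problem, for $\log^2n\le M\le n^{1-\varepsilon}$* (Theorem 5). For $2400\le r\le n^{\varepsilon/2}$, work $n^{\Theta(\log r+\log\log n)}$ is necessary and sufficient to achieve $n^2/(rBM)$ misses. Thus polynomial work, of any degree, saves at most an absolute constant factor.
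2. *The GAP problem, for $M\le n^{2-\varepsilon}$* (Theorem 10). Both terms of (1) are necessary, and they remain necessary up to work $n^{(\varepsilon^2/100)\log n}$. With work $n^{O(\log n)}$, the whole computation fits in $O(\log n)$ words.

| Problem | Work | Cache misses | Source |
|---|---|---|---|
| 1D | $O(n^2)$ | $O(n^2/(BM))$ | [1], [4] |
| 1D | original updates | $\Omega(n^2/(BM))$ | [4] |
| 1D | $n^{\Theta(\log r+\log\log n)}$ | $n^2/(rBM)$ | **Theorem 5** |
| GAP | $O(n^3)$ | $O(n^3/(B\sqrt M))$ | [1], [3] |
| GAP | $O(n^3)$ | $O(n^3/(BM)+(n^2/B)\log n)$ | [4] |
| GAP | original updates | $\Omega(n^3/(BM))$ | [4] |
| GAP | at most $n^{(\varepsilon^2/100)\log n}$ | $\Omega(n^3/(BM)+(n^2/B)\log n)$ | **Theorem 10** |

*Fig. 1. New and earlier bounds, in the parameter ranges stated above.*

## II. Theoretical Models

Throughout, $0<\varepsilon<1$ is fixed, $n$ is sufficiently large, and $\log$ has base 2. Hidden constants may depend on $\varepsilon$.

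**Program Model:** A *min-plus program* is a fixed sequence of instructions, also called *gates*. Each gate writes one memory word. It either reads a weight, writes a constant from $\mathbb R\cup\{+\infty\}$, or takes the minimum or the sum of two previously written words. The program must produce the required entry for all nonnegative weights. It may depend arbitrarily on $n$, $M$ and $B$. Its *work* $T$ is the number of gates.

The 1D and GAP algorithms of [1]–[4] become min-plus programs when serialized. Algorithms that subtract or branch on data are outside the model.

**Memory Model:** We use the ideal cache [5], with $M$ words in lines of $B\le M$ words, and write $Q$ for the number of misses. The cache is *tall* if $M=\Omega(B^2)$. Our lower bounds do not need this assumption.

Following Hong and Kung [6], cut the execution into *phases* after every $\lfloor M/B\rfloor$ misses. The number of phases satisfies
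$$\Phi\le 1+2QB/M,\tag{2}$$
and the gates of one phase touch at most $2M$ words.

A gate is an *import* of a phase if its result occupies one of these words when the phase starts. It is an *interface gate* of the phase if its result occupies one of them when the phase starts or ends. A phase has at most $2M$ imports and $4M$ interface gates. A gate executed in one phase and used as an operand in a later phase is an interface gate of both.

## III. Work–Cache Trade-offs

### A. Common Components

Each problem asks for a shortest path through its table. Let $d$ be the number of axes, so $d=1$ for 1D and $d=2$ for GAP. A weight $w(i,j)$ or $w'(i,j)$ *covers* the interval $(i,j]$ of its axis. The weight $s_{ij}$ covers $(i-1,i]$ on the row axis and $(j-1,j]$ on the column axis. We identify a path with its set of weights, which covers each axis exactly once.

A *parse tree* is obtained by unfolding the program from its output, keeping both operands of each sum and one operand of each minimum. We ignore trees containing $+\infty$. The output is the minimum, over the finitely many trees, of the sum of their leaves.

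Every tree contains the weights of some path. Otherwise, setting its weights to 0 and all other weights to a large number would give a wrong output.

Conversely, every path $P$ has a tree whose weight leaves are exactly the weights of $P$, once each. To see this, give the weights of $P$ the value $\lambda$ and all others the value $\lambda^2$. For large $\lambda$ the answer is $\lambda|P|$. A tree attaining it contains no other weight, so it contains all of $P$, and it can repeat none.

Fix one such tree for each path, and delete its subtrees that contain no weights. The path *uses* the gates of this tree. A node *holds* the weights at the leaves below it.

We need only *standard paths*. Such a path is given by $L$ points whose coordinates are even, lie in $[2,n-1]$, and increase strictly on each axis.

- In 1D, the points are $x_1<\dots<x_L$. Put $x_0=0$ and $x_{L+1}=n$. The path consists of the *markers* $w(x_{t-1},x_t)$, numbered $t=1,\dots,L+1$.
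- In GAP, the points are $(x_t,y_t)$ and marker $t$ is $s_{x_ty_t}$, for $t=1,\dots,L$. One vertical gap and one horizontal gap precede each marker, and one of each follows the last marker.

A *joint* is an axis together with an even coordinate in $[2,n-1]$. The joints of a standard path are the coordinates of its points, and those of point $t$ have *index* $t$. A node *cuts at* $t$ if it holds exactly one of the markers $t$ and $t+1$.

**Lemma 1.** *Each gate $v$ can be assigned a set $\partial v$ of joints, its* boundary*, such that the following holds for every standard path $P$ that uses $v$. All members of $\partial v$ are joints of $P$. If $v$ cuts at $t$, then $\partial v$ contains, on each axis, a joint of index $t$ or $t+1$. In 1D it contains $x_t$.*

*Proof.* Suppose $v$ holds $A$ in $P$ and $A'$ in $P'$. Exchanging the two subtrees gives parse trees with weight multisets $(P\setminus A)+A'$ and $(P'\setminus A')+A$. Each covers every axis at least once, and together they cover it exactly twice. So each covers it exactly once, and $A$ and $A'$ cover the same region.

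Let $\partial v$ consist of the joints $x$ for which this region includes some, but not all, of $(x-2,x+1]$. For gates used by no path, put $\partial v=\emptyset$.

Along the first axis, coverage by $A$ can change only at a coordinate $x_t$ or, in GAP, $x_t-1$. By parity, every boundary joint is some $x_t$. A cut at $t$ forces a change at $x_t$ or, in GAP, at $x_{t+1}-1$. The second axis is the same. ∎

A random standard path is *$\kappa$-spread* if any $k$ distinct prescribed joints all occur in it with probability at most $\kappa^k$. We allow the random experiment to fail and produce no path. The next lemma shows that one phase rarely handles a long stretch of such a path.

**Lemma 2.** *Take a $\kappa$-spread path with $L$ points, and fix $2^K-1$ consecutive marker indices. The probability that all these markers are read in a single phase is at most*
$$T\big(2M(L\kappa)^d\lceil\log T\rceil\big)^{K-1}.$$

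*Proof.* Number the gates $0,\dots,T-1$. The *window* of a set of markers is the smallest dyadic interval containing their reading times in the path's tree.

Arrange the marker indices as a complete binary search tree. An internal node $u$ has two *sides*: $u$ with its left subtree, and $u$ with its right subtree. Their windows share the reading time of $u$, so they are nested. Starting at the root, set aside the side with the larger window and move to the child on the other side. The walk ends at a leaf, read at some time $\tau$. We have set aside $K-1$ disjoint runs of consecutive indices, and all their windows contain $\tau$.

In each run, the midpoint of the window separates the reading times of two consecutive markers $t$ and $t+1$. Climb the parse tree from the earlier one to the last node executed before the midpoint. This node cuts at $t$. If all the markers are read in one phase, the node is executed in that phase, and at the midpoint its result occupies one of the phase's $2M$ words.

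The time $\tau$ determines the phase and at most $\lceil\log T\rceil$ possible midpoints. It therefore determines a list of at most $2M\lceil\log T\rceil$ gates. A gate used by our path has at most $L$ boundary joints on each axis. So $\tau$ determines at most $2ML^d\lceil\log T\rceil$ candidate tuples, each with one joint per axis. By Lemma 1, the path contains $K-1$ pairwise disjoint candidates. A union bound over $\tau$ and these candidates proves the lemma. ∎

### B. The 1D Problem

**Organization:** The standard algorithm has $O(n^2)$ work and $O(n/B+n^2/(BM))$ misses [1]. Lemma 3 bounds from below the work needed to beat it, and Lemma 4 gives an algorithm that does so. Theorem 5 combines them.

**Lemma 3.** *Let $M\le n^{1-\varepsilon}$ and $2400\le r\le n^{\varepsilon/2}$. A min-plus program for 1D with $Q\le n^2/(rBM)$ has work $n^{\Omega(\log r+\log\log n)}$.*

*Proof.* We may assume $T\le n^{\log n}$. By (2), $\Phi\le 3n^2/(rM^2)$.

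Let $U$ and $V$ be the even integers in $[2,n/2]$ and $(n/2,n-1]$. Each set has at least $n/5$ elements. Call $(x,y)\in U\times V$ *linked* if some phase has interface gates $v,v'$, possibly equal, with $x\in\partial v$, $y\in\partial v'$ and $|\partial v|,|\partial v'|\le2$. Such gates supply at most $8M$ joints per phase, so a phase links at most $16M^2$ pairs. The fraction of linked pairs is therefore some $\beta\le1200/r\le1/2$.

Put $K=\lfloor\frac14\log(r\log n)\rfloor$ and $h=2^K-1\le n^{\varepsilon/7}$. Draw $h$ elements of $U$ and $h$ elements of $V$, uniformly and independently. Let $a(y)$ be the fraction of $U$ not linked to $y$. Two applications of Jensen's inequality give
$$\Pr[\text{no drawn pair is linked}]\ \ge\ \big(\mathbb E_y\,a(y)^h\big)^h\ \ge\ (1-\beta)^{h^2}\ \ge\ e^{-2400h^2/r}=n^{-o(1)}.$$

Two draws coincide with probability $O(h^2/n)$. Otherwise the sorted draws form a standard path with $L=2h$ points, and this path is $\kappa$-spread for $\kappa=5h/n$. It uses an interface gate with three or more boundary joints with probability at most $4M\Phi\kappa^3=O(h^3/n)$. Hence, with probability at least $n^{-o(1)}$, we obtain a path that has no linked pair and uses no such gate.

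For such a path, let $\varphi$ be the phase that reads the middle marker $h+1$. Suppose $\varphi$ does not read all of the markers $1,\dots,h$. Then for some $t\le h$ it reads exactly one of the markers $t$ and $t+1$. The tree path between these two leaves has an edge with exactly one end in $\varphi$. The lower end of that edge is an interface gate of $\varphi$ and cuts at $t$, so its boundary contains $x_t\in U$. The same argument for the markers $h+2,\dots,2h+1$ gives a point of $V$.

The path has no linked pair, so $\varphi$ reads all $h$ markers on at least one side. We have $2ML\kappa\lceil\log T\rceil\le n^{-\varepsilon/2}$, and Lemma 2 gives
$$n^{-o(1)}\le 2T\,n^{-\varepsilon(K-1)/2}.\qquad∎$$

**Lemma 4.** *Let the cache be tall, $\log^2n\le M\le n^{1-\varepsilon}$ and $1\le r\le n^{\varepsilon/2}$. There is a min-plus program for 1D with $Q\le n^2/(rBM)$ and work $n^{O(\log r+\log\log n)}$.*

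*Proof.* Divide $\{0,\dots,n\}$ into $N=\Theta(n/M)$ consecutive blocks of at most $M/8$ vertices. Put $r'=Cr$ for a large constant $C$, and $h=\lceil3r'\ln N\rceil$.

There is a graph $\Gamma$ on the blocks, with at most $N^2/r'$ edges, in which any two disjoint sets of $h$ blocks are joined by an edge. Indeed, include each edge independently with probability $1/r'$. The first property fails with probability at most $1/2$, and the second with probability at most $N^{2h}e^{-h^2/r'}<1/2$.

For $i\le j$, let $\Delta_0(i,j)$ be the least weight of a path from $i$ to $j$ whose vertices after $i$ all lie in the block of $j$. In particular $\Delta_0(i,i)=0$. This value can be computed with $O(M^2)$ work in $M/8+O(1)$ scratch words. Define
$$\Delta_{k+1}(i,j)=\min_{i\le c\le j}\{\Delta_k(i,c)+\Delta_k(c,j)\},\qquad \Delta=\Delta_{\lceil\log 4h\rceil}.$$
Then $\Delta(i,j)$ is the weight of some path from $i$ to $j$. It is at most the weight of any such path that meets at most $4h$ blocks. Plain recursion evaluates it with $n^{O(\log h)}$ work and $O(\log h)$ further words.

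Process the blocks from left to right. For each $j$ in the current block, store
$$F[j]=\min\Big\{\Delta(0,j),\ \min_i\{F[i]+\Delta(i,j)\}\Big\},$$
where $i$ ranges over the earlier blocks adjacent to it in $\Gamma$. Finally, output $\min_i\{F[i]+\Delta(i,n)\}$ over all $i$.

*Correctness.* Always $F\ge D$, and $F[0]=0$. Fix an optimal path. Split the blocks it meets into consecutive groups of $2h$, with fewer than $2h$ left over. Call a block *exact* if $F=D$ at the path's vertices in it.

All blocks of the first group are exact. A block of a later group is exact if it is adjacent to an exact block of the preceding group. By the choice of $\Gamma$ and induction, every group has at least $h$ exact blocks. An exact block of the last group gives the correct output. If there is no full group, $i=0$ does.

*Cost.* The scratch space and two blocks of $F$ fit in the cache together. Handling one edge of $\Gamma$ at a time gives
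$$Q=O\big((N+N^2/r')M/B\big)=O\big(n/B+n^2/(r'BM)\big).$$
This is at most $n^2/(rBM)$ for large $C$, since $rM=o(n)$. The work is $n^{O(\log h)}$. ∎

**Theorem 5.** *Let the cache be tall, $\log^2n\le M\le n^{1-\varepsilon}$ and $2400\le r\le n^{\varepsilon/2}$. The least work of a min-plus program for 1D with at most $n^2/(rBM)$ misses is $n^{\Theta(\log r+\log\log n)}$.*

*Proof.* Combine Lemmas 3 and 4. ∎

**Discussions:** In 1D, a stored distance can be carried across many edges by recomputation, so only a sparse set of block pairs must meet in the cache. In GAP, carrying a distance between two cells with no common row or column involves four free coordinates, and a cache-efficient program can afford only three. The next subsection makes this precise.

### C. The GAP Problem

**Organization:** We first recall two upper bounds. Lemmas 6 and 7 then show that a program with few misses must advance along a typical path one marker at a time. Lemmas 8 and 9 derive the two terms of the lower bound, and Theorem 10 combines them.

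#### 1) Known algorithms

On a tall cache, the cache-oblivious algorithm of [4, Section 7.2] has $O(n^3)$ work and satisfies (1). For $M\le n^{2-\varepsilon}$ this is $O(n^3/(BM)+(n^2/B)\log n)$.

At the other extreme is Savitch's recursion [7]. A path has at most $2n$ edges, so trying every middle cell recursively solves GAP with $n^{O(\log n)}$ work in $O(\log n)$ words. For $M\ge\log^2n$ this incurs $O(1+(\log n)/B)$ misses.

#### 2) Relays

Put
$$K=\lfloor(\varepsilon/40)\log n\rfloor,\qquad h=2^K-1,\qquad L=4h+1.$$
In Lemmas 6–9 we fix a program for GAP with
$$M\le n^{2-\varepsilon},\qquad T\le n^{(\varepsilon^2/100)\log n},\qquad QB\le n^3/M+n^2\log n.\tag{3}$$

A *walk with ranges* $g_1,\dots,g_L$ is the random standard path whose increments $x_t-x_{t-1}$ and $y_t-y_{t-1}$ are independent and uniform in $\{2,4,\dots,2g_t\}$. Here $x_0=y_0=0$. All our walks have $\sum_t g_t\le n/3$ and $\min_t g_t=\Omega(n/L^2)$.

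On one axis, the joints of indices $t_1<\dots<t_k$ take prescribed values with probability at most $1/(g_{t_1}\cdots g_{t_k})$. The same bound holds with $g_1$ in place of $g_{t_1}$. In particular, a walk is $\kappa$-spread for $\kappa=L/\min_t g_t=O(L^3/n)$.

Call a standard path with $L$ points *regular* if:

- **(a)** any two interface gates of one phase that it uses, possibly equal, have at most three boundary joints together; and
- **(b)** no phase reads $h$ consecutive markers of it.

**Lemma 6.** *Each of our walks is regular with probability $1-o(1)$.*

*Proof.* By (2) and (3), $M^2\Phi=O(n^{4-\varepsilon}\log n)$. So (a) fails with probability at most
$$16M^2\Phi\kappa^4=O(n^{-\varepsilon}L^{12}\log n)=o(1).$$
Also $2M(L\kappa)^2\lceil\log T\rceil\le n^{-\varepsilon/2}$. By Lemma 2, (b) fails with probability at most $LTn^{-\varepsilon(K-1)/2}=o(1)$. ∎

**Lemma 7.** *The tree of a regular path contains a sequence of nodes, called its* relay*, with these properties.*

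1. *The parent of each relay node is executed in a later phase than the node. The next relay node, if there is one, is executed in that later phase. The two nodes are interface gates of that phase.*
2. *The relay splits into nonempty consecutive* stages *$b=h,\dots,2h$. Either every node of every stage $b$ holds exactly the first $b$ markers, or every node of every stage $b$ holds exactly the last $b$ markers.*

*Proof.* Split the tree into maximal connected *pieces*, each executed within one phase. A piece has a top node and some *inputs*, namely the children of its nodes that lie outside it. The inputs are interface gates of its phase. So is the top, unless it is the root, which cuts nowhere.

If these nodes had cuts at $t$ and $t'$ with $|t-t'|\ge2$, Lemma 1 would give four boundary joints, contrary to (a). So all their cuts lie in $\{a-1,a\}$ for some $a\in\{1,\dots,L\}$. The markers $1,\dots,a-1$ therefore stay together: the top holds none of them, or one input holds all of them, or all are read inside the piece. The same is true of the markers $a+1,\dots,L$.

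Descend from the root to a piece whose top holds at least $L-1$ markers while no input does. One of its two groups has at least $2h$ markers. By symmetry, suppose it is the first. The top holds this group, and by (b) so does an input. That input holds fewer than $L-1$ markers, so its markers are exactly the first $\rho$, for some $2h\le\rho<L$.

Now consider any piece whose top holds exactly the first $\rho$ markers, where $h<\rho<L$. The top cuts at $\rho$, so $a\in\{\rho,\rho+1\}$. The group $1,\dots,a-1$ has at least $h$ markers, so by (b) an input holds it. This input holds exactly the first $\rho$ or the first $\rho-1$ markers, and it is the top of another piece.

Continue descending until $\rho=h$. The inputs found that hold at most $2h$ markers, taken in order of execution, form the relay. ∎

By Lemma 1, a node of stage $b$ has on each axis a boundary joint with index in $\{b,b+1\}$. In the mirrored case, the index is in $\{L-b,L-b+1\}$.

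#### 3) The cubic term

**Lemma 8.** *Under (3), $\Phi=\Omega(n^3/M^2)$.*

*Proof.* Call the indices $h,\dots,h+3$ and $L-h-2,\dots,L-h+1$ *special*, and likewise their joints. Take the walk with $g_t=\lfloor n/40\rfloor$ at special indices and $g_t=\lfloor n/(8L)\rfloor$ elsewhere.

For a regular path, each node of stages $h,h+1,h+2$ has at least two special boundary joints. Suppose every two consecutive nodes in these stages had only two special boundary joints together. Then all these nodes would have the same two. This is impossible, because the index sets of stages $h$ and $h+2$ are disjoint.

Hence two interface gates of one phase have three special boundary joints together. By (a), they have no other boundary joints. For a fixed pair of gates this prescribes three joints, with $O(1)$ choices of special indices, so it has probability $O(n^{-3})$. Lemma 6 gives $1-o(1)\le16M^2\Phi\cdot O(n^{-3})$. ∎

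#### 4) The logarithmic term

We now use walks with $K$ different step lengths. A stored value may serve several of them, so we assign it to one step length according to how long it waits in memory. We then show that $\Omega(n^2)$ stored values are needed per step length.

**Lemma 9.** *If (3) holds and $QB\le n^2\log n$, then $M\Phi=\Omega(n^2K)$.*

*Proof.* A *transfer* $e$ consists of a phase $\psi(e)$ and an import of that phase whose boundary is exactly one joint on each axis. These two joints form the *cell* of $e$. Let $\varphi(e)<\psi(e)$ be the phase in which the import was executed. The *lifetime* of $e$ is the interval of phases $(\varphi(e),\psi(e)]$. The number $N$ of transfers is at most $2M\Phi$, so it suffices to prove $N=\Omega(n^2K)$.

For each *scale* $\sigma=1,\dots,K$, put $\lambda_\sigma=2^\sigma\lfloor n/(8L2^K)\rfloor$. The walk of scale $\sigma$ has $g_1=\lfloor n/8\rfloor$ and $g_t=\lambda_\sigma$ for $t>1$. Call it *good* if it is regular and uses no interface gate with three or more boundary joints. Since $4M\Phi\kappa^3=O(L^9\log n/n)$, the walk is good with probability $1-o(1)$.

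Fix a relay for each good path, and give all other paths an empty relay. Each relay node, together with the phase of its parent, is a transfer. Consecutive transfers $e,e'$ satisfy $\varphi(e')=\psi(e)$, so their lifetimes are disjoint and adjacent. The definition of a walk gives three facts at scale $\sigma$, with distances in the maximum norm.

- **(F1)** Stage $b$ contains a transfer with a prescribed cell with probability $O(n^{-2})$.
- **(F2)** Stages $b-1$ and $b+1$ contain transfers with two respective prescribed cells with probability $O(n^{-2}\lambda_\sigma^{-2})$. This holds because their index sets are disjoint.
- **(F3)** All cells in stages $b-1,b,b+1$ are within distance $6\lambda_\sigma$ of each other.

*Step 1: local clocks.* For each scale $\sigma$, tile the table by squares of side $\lambda_\sigma$. Call the first transfer of a stage its *leader*. For a square $R$ of scale $\sigma$, define a measure on phases by
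$$\mu_R(\{\theta\})=\frac{n^2}{h\lambda_\sigma^2}\ \mathbb E\big[\#\{\text{leaders } e \text{ with cell in } R \text{ and } \psi(e)=\theta\}\big].$$
The expectation is over the walk of scale $\sigma$. By (F1), $\mu_R$ has total mass $O(1)$.

Call $R$ *near* a transfer if it is within distance $6\lambda_\sigma$ of the transfer's cell. For every transfer $e$, put
$$m_\sigma(e)=\sum_{R\text{ of scale }\sigma\text{ near }e}\mu_R\big((\varphi(e),\psi(e)]\big)=O(1).$$

Let $\sigma+k\le K$ with $k\ge0$, so that $2^k\le h$. In a relay of scale $\sigma$, the transfers of $2^k$ consecutive stages are near only $O(1)$ squares of scale $\sigma+k$. The whole relay is thus near $O(h2^{-k})$ such squares. Its lifetimes are disjoint, so
$$\sum_{e\text{ in the relay}}m_{\sigma+k}(e)=O(h2^{-k}).\tag{4}$$

*Step 2: choosing a scale.* Define the *owner* $o(e)$ to be a scale $\sigma$ that maximizes $2^{\sigma/2}m_\sigma(e)$. For each $e$ we have $\sum_\sigma(1+|o(e)-\sigma|)^{-2}\le3$. So some scale $\sigma$ satisfies
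$$\sum_e(1+|o(e)-\sigma|)^{-2}\le\eta n^2,\qquad\text{where }\eta=\frac{3N}{Kn^2}.$$
Fix this scale and its walk, and write $\lambda=\lambda_\sigma$. We must show $\eta=\Omega(1)$, so assume $\eta\le1$.

Call $|o(e)-\sigma|$ the *rank* of $e$, and let $E_j$ be the set of transfers of rank at most $j$. Then
$$|E_j|\le\eta(1+j)^2n^2.\tag{5}$$
We claim that transfers of high rank have little total mass:
$$\mathbb E\sum_{e\text{ in the relay, of rank}\,\ge j}m_\sigma(e)=O(h2^{-j/3}).\tag{6}$$

If $o(e)=\sigma+k$, then $m_\sigma(e)\le2^{k/2}m_{\sigma+k}(e)$. By (4), these transfers contribute $O(h2^{-k/2})$. If $o(e)=\sigma-k$, then $m_\sigma(e)\le2^{-k/2}m_{\sigma-k}(e)=O(2^{-k/2})$. By (F1) and (5), the relay contains $O(h(1+k)^2)$ such transfers in expectation. Summing over $k\ge j$ proves (6).

*Step 3: peaks.* The *height* of a stage is the least rank of a transfer in it. A stage $b$ with $h<b<2h$ is a *$j$-peak* if it has height $j$ and both neighbouring stages have height at most $j$.

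From any stage, keep moving to a strictly higher neighbour while one exists. We stop either at a $j$-peak after at most $j$ moves, or at an end stage after at most $K$ moves. Let $p_j$ be the expected number of $j$-peaks. A good path has $h+1$ stages and $K=o(h)$, so
$$\sum_j(2j+1)p_j\ge h/2.\tag{7}$$

For a $j$-peak $b$, let $f$ be the last member of $E_j$ in stage $b-1$, and $f'$ the first member of $E_j$ in stage $b+1$. Every transfer strictly between them has rank at least $j$. The lifetimes of these transfers partition the interval $I=(\psi(f),\varphi(f')]$.

Let $R$ be the square of scale $\sigma$ containing the cell of the leader of stage $b$. Let $\theta\in I$ be the value of $\psi$ at this leader. Given $\delta>0$, call the peak *slow* if $\mu_R(I)>\delta$, and *fast* otherwise.

*Step 4: slow peaks.* By (F3), $R$ is near every transfer between $f$ and $f'$. For a slow peak, the values $m_\sigma$ of these transfers therefore sum to more than $\delta$. A transfer is counted for at most three peaks. By (6), the expected number of slow $j$-peaks is $O(h2^{-j/3}/\delta)$.

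*Step 5: fast peaks.* Put $G_R(u)=\mu_R((-\infty,u])$ and $J_k=[k\delta,(k+2)\delta)$. Give a fast peak the label $(R,k)$, where $k=\lfloor G_R(\psi(f))/\delta\rfloor$. Then
$$G_R(\psi(f)),\quad G_R(\theta-1),\quad G_R(\theta),\quad G_R(\varphi(f'))$$
all lie in $J_k$. We bound the expected number of fast $j$-peaks with a fixed label in two ways.

First, the phases $\theta$ with $G_R(\theta-1),G_R(\theta)\in J_k$ have total $\mu_R$-mass at most $2\delta$. By the definition of $\mu_R$, the expectation is at most $2\delta h\lambda^2/n^2$.

Second, let $a_{R,k}$ count the transfers $e\in E_j$ such that $R$ is near $e$ and at least one of $G_R(\psi(e))$ and $G_R(\varphi(e))$ lies in $J_k$. Both $f$ and $f'$ are among these. By (F2), the expectation is $O(ha_{R,k}^2/(n^2\lambda^2))$.

The geometric mean of the two bounds is $O(h\sqrt\delta\,a_{R,k}/n^2)$. Each transfer is counted in $O(1)$ of the numbers $a_{R,k}$. Summing over labels and using (5), the expected number of fast $j$-peaks is $O(h\sqrt\delta\,\eta(1+j)^2)$.

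*Step 6: summation.* For $j$-peaks, take $\delta=2^{-j/6}/\sqrt\eta$. Steps 4 and 5 give
$$p_j=O\big(h\eta^{1/2}2^{-j/6}+h\eta^{3/4}(1+j)^22^{-j/12}\big).$$
Substituting into (7) yields $h/2\le O(h\sqrt\eta)$. Hence $\eta=\Omega(1)$ and $N=\Omega(n^2K)$. ∎

#### 5) The cache complexity of GAP

**Theorem 10.** *Let $B\le M\le n^{2-\varepsilon}$. Every min-plus program for GAP with work at most $n^{(\varepsilon^2/100)\log n}$ has*
$$Q=\Omega\!\left(\frac{n^3}{BM}+\frac{n^2}{B}\log n\right).$$
*On a tall cache, this bound is attained with $O(n^3)$ work by the algorithm of [4].*

*Proof.* If the last inequality of (3) fails, there is nothing to prove. So assume (3).

If $QB\le n^2\log n$, then Lemma 9 and (2) give $M+2QB=\Omega(n^2\log n)$. Since $M\le n^2$, we have $QB=\Omega(n^2\log n)$ in every case.

For $M>n$, this term dominates $n^3/M$. For $M\le n$, Lemma 8 and (2) give $QB=\Omega(n^3/M)$. ∎

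**Discussions:** For $\log^2n\le M\le n^{2-\varepsilon}$, GAP has a work threshold. Beating (1) by a sufficiently large constant factor takes $n^{\Omega(\log n)}$ work, while $n^{O(\log n)}$ work removes almost all misses. The logarithmic term of (1) is also not a cost of cache-obliviousness, since the lower bound allows the program to depend on $M$ and $B$.

## IV. Conclusion and Related Works

**Concluding Remarks:** Free access to the weights makes it possible to trade work for cache misses in both recurrences. For min-plus programs in our parameter ranges, the trade is expensive. The cost grows gradually with the saving for 1D, and jumps to $n^{\Theta(\log n)}$ for GAP. In particular, no polynomial-work use of the closure method improves the best known cache bounds asymptotically.

**Open Problems:** Our proofs rely on the instruction sequence being independent of the weights. We do not know whether branching on comparisons can save more than a constant factor with polynomial work. The constants in the exponents of the work bounds also remain open, as does the case of a cache within a factor $n^{o(1)}$ of the table size.

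**Related Works:** The closest work is that of Blelloch and Gu [4], whose GAP algorithm supplies the upper bound in Theorem 10. De Stefani and Gupta [8] study the effect of recomputation on the I/O cost of parenthesis-type recurrences. Their bounds concern the computation graphs of a given recurrence, whereas ours range over all min-plus programs with the correct output.

Several of our tools come from earlier work. The phase decomposition is due to Hong and Kung [6]. Exchanging parse subtrees is a standard method for semiring lower bounds, going back to Jerrum and Snir [9]; see also [10], [11]. Lemma 2 is in the spirit of the formula lower bound of Shamir and Snir [12] and the time–space lower bound of Edmonds, Poon and Achlioptas [13]. Monotone programs with a constant number of registers are studied in [14].

The convexity step in Lemma 3 is the argument of Kővári, Sós and Turán [15], and the doubling in Lemma 4 is Savitch's [7]. Obtaining a logarithm by charging different scales to different write–read pairs is the idea of the information-transfer method of Pătraşcu and Demaine [16]. In that setting the order of operations is given. Here the program chooses the order and may choose differently for different paths, which is why Lemma 9 needs local clocks and peaks.

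## References

[1] Y. Tang. Nested dataflow algorithms for dynamic programming recurrences with more than O(1) dependency. arXiv:1911.05333, 2019.

[2] Z. Galil and K. Park. Parallel algorithms for dynamic programming recurrences with more than O(1) dependency. *J. Parallel Distrib. Comput.* 21, 1994.

[3] R. A. Chowdhury and V. Ramachandran. Cache-oblivious dynamic programming. *SODA*, 2006.

[4] G. E. Blelloch and Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.

[5] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. *ACM Trans. Algorithms* 8, 2012.

[6] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[7] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 1970.

[8] L. De Stefani and V. Gupta. On the I/O complexity of the CYK algorithm and of a family of related DP algorithms. arXiv:2410.20337.

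[9] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[10] S. Jukna. Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065.

[11] B. Komarath, A. Pandey and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778.

[12] E. Shamir and M. Snir. On the depth complexity of formulas. *Math. Systems Theory* 13, 1980.

[13] J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28, 1999.

[14] V. Arvind, P. S. Joglekar and S. Srinivasan. On lower bounds for constant width arithmetic circuits. arXiv:0907.3780.

[15] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 1954.

[16] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.
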